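\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\FG}{\mathcal{FG}}
\newcommand{\fl}{\mathbf{a}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Bernstein--von Mises theorems for universal portfolios]{Bernstein--von Mises theorems for universal portfolios in stochastic portfolio theory}
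\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cover's universal portfolio spreads capital over a family of strategies. Wong asked for a Bernstein--von Mises theorem for the resulting distribution of wealth when the family consists of all functionally generated portfolios. We give a pathwise answer in discrete time. For a smooth Gaussian initial distribution reweighted by an explicit barrier, the wealth distribution is asymptotically Gaussian in total variation along every market path of infinite quadratic variation. Next, suppose that relative returns are bounded and that the empirical law of the market converges at a polynomial rate to a law with a sufficiently integrable density. Start from the same initial distribution, or from a Gaussian measure conditioned on concavity, of high enough smoothness. On any open set where the limit law and the optimal generating function are smooth and nondegenerate, every scaling limit is then a Gaussian free field plus an independent harmonic field. The harmonic field vanishes for two stocks, and when the set is the whole simplex. Without a rate of convergence, $\sqrt t$-scaling can fail for every universal initial distribution.
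\end{abstract}

\maketitle

\section{Introduction}
An investor who cannot tell which strategy in a family will do best may give each of them some capital and never move it. Wealth then accumulates near the best strategy, much as a Bayesian posterior accumulates near the best parameter. Laws of large numbers and large deviation principles describe this effect on the exponential scale. Our subject is the corresponding central limit theorem, for the main infinite dimensional family of stochastic portfolio theory.

\subsection{Functionally generated portfolios}
Let $n\ge2$ be the number of stocks and put $d=n-1$. We regard the open unit simplex $\Delta\subset\mathbb R^n$, with vertices $e_1,\dots,e_n$, as an open subset of its $d$-dimensional affine hull. A \emph{market path} is any sequence $\mu(0),\mu(1),\dots$ of market weights in $\Delta$.

Call $\varphi:\Delta\to\mathbb R$ a \emph{generator} if $e^\varphi$ is concave, and identify generators that differ by a constant. Following Fernholz \cite{F02} and Pal and Wong \cite{PW16}, it generates the long-only portfolio
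\[
\pi_{\varphi,i}(p)=p_i\bigl(1+\nabla\varphi(p)\cdot(e_i-p)\bigr).
\]
Where $\varphi$ is not differentiable, $\nabla\varphi$ is a measurable choice of supergradient. These portfolios form the family $\FG$. The value of $\pi_\varphi$ relative to the market is
\[
V_\varphi(t)=\prod_{s<t}R_\varphi(\mu(s),\mu(s+1)),\qquad R_\varphi(p,q)=1+\nabla\varphi(p)\cdot(q-p).
\]

\subsection{Universal portfolios and their wealth distributions}
Given an initial distribution $\nu_0$ on $\FG$, put
\[
\widehat V(t)=\int V_\varphi(t)\,d\nu_0,\qquad d\nu_t=\frac{V_\varphi(t)}{\widehat V(t)}\,d\nu_0 .
\]
The measure $\nu_t$ is the \emph{wealth distribution}, and $\widehat V$ is the relative value of \emph{Cover's portfolio} $\widehat\pi(t)=\int\pi_\varphi(\mu(t))\,d\nu_t$. For constant-weighted portfolios with a nondegenerate interior optimum, $\nu_t$ is approximately normal. This fact underlies the sharp asymptotics of Cover \cite{C91} and Jamshidian \cite{J92}.

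Wong \cite{W15} extended Cover's construction to $\FG$. He assumed that for some $M>1$ all steps $(\mu(s),\mu(s+1))$ lie in
\[
\cS=\{(p,q)\in\Delta\times\Delta:\ M^{-1}\le q_i/p_i\le M\text{ for all }i\},
\]
and that $\PP_t=\frac1t\sum_{s<t}\delta_{(\mu(s),\mu(s+1))}$ converges weakly to an absolutely continuous law $\PP$. He proved that $\nu_t$ then satisfies a large deviation principle, and that for a suitable $\nu_0$ Cover's portfolio has the best growth rate in $\FG$. Growth rate theorems for other families and in continuous time followed \cite{CSW19,ACLP23}. Problem 5.2 of \cite{W15} asks for a Bernstein--von Mises theorem for $\nu_t$. We know of no earlier result on it.

Besides the infinite dimension, there are two difficulties. First, the path is not a sample from any model. Second, the best generator solves a variational problem under a concavity constraint, and the constraint may be active on part of the simplex. The same happens in the monopolist's problem of Rochet and Chon\'e \cite{RC98}, whose free boundary is hard to describe even in the plane \cite{MRZ24}. So we cannot treat the optimum as an interior point.

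\subsection{Summary of main results}
Let $H^j$ be the Sobolev space of functions on $\Delta$ modulo constants, with norm $\|u\|_j^2=\sum_{1\le|\alpha|\le j}\int_\Delta|\partial^\alpha u|^2$. Fix $k=n+2$, so that $H^k$ embeds in $C^3(\overline\Delta)$, and an integer $m\ge k+10d$. Let $\gamma$ be the centered Gaussian measure on $H^k$ with Cameron--Martin space $H^m$.

Let $Z$ be the set of pairs $z=(p,v)$, where $p\in\overline\Delta$ and $v$ is a unit tangent vector, with its product measure $dz$. Put
\[
\kappa_z(\varphi)=-\partial_v^2\varphi(p)-(\partial_v\varphi(p))^2 .
\]
The generators in $H^k$ form the closed convex set $\cK=\{\varphi:\kappa_z(\varphi)\ge0\text{ for all }z\}$. We study two initial distributions of the form
\[
d\nu_0=\mathcal Z^{-1}e^{-B}\,d\gamma,\qquad B=\infty\text{ outside }\cK .
\]
The \emph{conditioned prior} has $B=0$ on $\cK$. The \emph{barrier prior} has
\[
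B=J^{21},\qquad J(\varphi)=1+\|\varphi\|_k^2+\int_Z\kappa_z(\varphi)^{-4n}\,dz\qquad(\varphi\in\cK).
\]
The exponents are chosen for convenience. Neither prior depends on the horizon, and both attain the best growth rate in $\FG$ under Wong's hypotheses (Section \ref{sec:approx}).

The \emph{mode} $\varphi_t$ is the minimizer over $H^m$ of
\[
F_t(\varphi)=\tfrac12\|\varphi\|_m^2+G_t(\varphi),\qquad G_t(\varphi)=B(\varphi)-\log V_\varphi(t).
\]
For the barrier prior, let $K_t$ be the nonnegative trace class operator on $H^m$ representing the Hessian $D^2G_t(\varphi_t)$. Let $\gamma_t$ be the Gaussian measure with mean $\varphi_t$ and squared Cameron--Martin norm $\|u\|_m^2+D^2G_t(\varphi_t)(u,u)$. Our first result assumes nothing about the market. Its error depends only on the cumulative volatility
\[
Q_t=\sum_{s<t}|\mu(s+1)-\mu(s)|^2 .
\]

\begin{theorem}\label{thm:tv}
Let $\nu_0$ be the barrier prior. There are $c,C>0$, depending only on $n$ and $m$, such that for every market path and every $t\ge1$,
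\[
\|\nu_t-\gamma_t\|_{\mathrm{TV}}+|\widehat\pi(t)-\pi_{\varphi_t}(\mu(t))|\le C(1+Q_t)^{-c}.
\]
Moreover, as $Q_t\to\infty$, uniformly over paths,
\[
\widehat V(t)=\bigl(1+O(Q_t^{-c})\bigr)\,\mathcal Z^{-1}e^{-F_t(\varphi_t)}\det(I+K_t)^{-1/2}.
\]
\end{theorem}

Under Wong's hypotheses $Q_t$ grows linearly, so Theorem \ref{thm:tv} gives asymptotic normality in exactly his setting. It also shows that Cover's portfolio is approximated by solving a convex minimization problem. Its proof relies on the stiffness of the barrier, and the covariance of $\gamma_t$ involves the prior. We next describe the limit of the fluctuations in terms of the market.

\begin{assumption}\label{ass:rate}
All steps lie in $\cS$. There is a probability measure $\PP$ on $\cS$ with density $\rho$, whose first marginal density is in $L^{1+\epsilon}$ for some $\epsilon>0$, such that the Wasserstein distance satisfies $\mathcal W_1(\PP_t,\PP)=O(t^{-a})$ for some $a\in(0,1/21]$.
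\end{assumption}

Fix a generator $\varphi^*$ maximizing the growth rate $W(\varphi)=\int\log R_\varphi\,d\PP$.

\begin{definition}
An open set $U\subset\Delta$ is \emph{regular} if $\rho$, extended by zero, is smooth on $U\times\Delta$, its first marginal is positive on $U$, and $e^{\varphi^*}$ is smooth with negative definite Hessian on $U$.
\end{definition}

Nothing is required of $\varphi^*$ outside $U$. On $U$ define the smooth positive definite matrix field
\[
A(p)=\int\frac{(q-p)\otimes(q-p)}{R_{\varphi^*}(p,q)^2}\,\rho(p,q)\,dq .
\]
It measures the volatility of the market at $p$, weighted by the time spent there. For vector fields put $\langle f,g\rangle_A=\int_UAf\cdot g$. Let $\cD$ be the space of smooth functions on $\Delta$ whose gradient has compact support in $U$, and let $\Pi$ be the $\langle\cdot,\cdot\rangle_A$-orthogonal projection onto the closure of $\{\nabla h:h\in\cD\}$. The \emph{gradient of the Gaussian free field} of $-\dv(A\nabla)$ on $U$ is the centered Gaussian random distribution $\mathbf G$ with
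\[
\Var\langle\mathbf G,f\rangle_A=\|\Pi f\|_A^2 .
\]
Let $\overline\varphi_t=\int\varphi\,d\nu_t$. This is the generator used by Cover's portfolio at time $t$. The following is our main result.

\begin{theorem}\label{thm:gff}
Suppose that Assumption \ref{ass:rate} holds and that $U$ is regular. Let $\nu_0$ be either the conditioned prior or the barrier prior, with $m\ge200n(n+2)/a$. For $\varphi$ drawn from $\nu_t$, put
\[
Y_t=\sqrt t\,\nabla(\varphi-\overline\varphi_t).
\]
\begin{enumerate}
\item[(i)] (Local limit) The laws of $Y_t$ are tight in $H^{-\sigma}_{\mathrm{loc}}(U)$ for every $\sigma>d/2$. Every limit point is the law of $\mathbf G+\mathbf H$, where $\mathbf H$ is independent of $\mathbf G$ and is locally the gradient of a smooth solution of $\dv(A\nabla w)=0$.
\item[(ii)] (Full convergence) If $n=2$, or if $U=\Delta$, then $Y_t$ converges in law to $\mathbf G$ in these spaces.
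\end{enumerate}
\end{theorem}

For two stocks $\mathbf G$ is white noise of intensity $1/A$, so the limiting generator is a time-changed Brownian motion. Section \ref{sec:example} gives, for every $n$, Markov markets that satisfy the hypotheses almost surely with $U=\Delta$.

Some rate of convergence is needed, whatever prior is used. Write $W_\QQ(\varphi)=\int\log R_\varphi\,d\QQ$. Call $\nu_0$ \emph{universal} if the $\nu_0$-essential supremum of $W_\QQ$ equals $\max_{\FG}W_\QQ$ for every $M$ and every absolutely continuous law $\QQ$ on $\cS$. The prior of \cite{W15} and both of ours are universal.

\begin{theorem}\label{thm:no}
For every $n\ge2$ there is a law $\PP$, satisfying the density conditions of Assumption \ref{ass:rate} and with $\Delta$ regular, for which the following holds. For every universal $\nu_0$ and every nonzero $h\in C_c^\infty(\Delta)$, there is a path with steps in $\cS$ and $\PP_t\to\PP$ along which the laws of
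\[
\sqrt t\,\bigl(\langle\nabla\varphi,\nabla h\rangle_A-c_t\bigr)
\]
under $\nu_t$ are not tight, for any choice of constants $c_t$.
\end{theorem}

The closest earlier results are in statistics. In finite dimensions, Miller \cite{M21} proves asymptotic normality for deterministic sequences of likelihoods, and Bochkina and Green \cite{BG14} and Brunel \cite{B26} treat optima on the boundary. The misspecified case of \cite{B26} allows finitely many smooth constraints, whereas we have a continuum. Gaussian approximation of posteriors in high or infinite dimensions is studied in \cite{SC14,S22,KS25}. For constant-weighted portfolios, Gaussian approximations of a barrier-weighted Cover portfolio appear in \cite{JOG22}.

Our proof of Theorem \ref{thm:gff} borrows the change of variables of Castillo and Nickl \cite{CN14} and Castillo and Rousseau \cite{CR15}, and the small ball argument of \cite{VZ08}. The limit, and the use of the Brascamp--Lieb inequality, parallel the theory of gradient interface models \cite{NS97}. The main new step is Proposition \ref{prop:interior}, which shows that the constraint eventually stops acting on compact subsets of $U$, however strongly it acts elsewhere. It adapts the excess decay method of elliptic regularity \cite{G83}, with the Lagrange multiplier and the local Sobolev penalty included in the excess.

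\section{Wealth distributions of generators}
Throughout, $c$ and $C$ are positive constants that may change from line to line. In Sections 2 and 3 they depend only on $n$ and $m$ unless stated otherwise. Standard facts on Gaussian measures are in \cite{B98}.

\subsection{Elementary bounds}
There is an orthonormal basis $(\omega_j)$ of $H^m$ that is orthogonal in $H^k$, and
\begin{equation}\label{eq:eig}
\|\omega_j\|_k\le Cj^{-(m-k)/d}\le Cj^{-10}.
\end{equation}
The bound follows by extending to a torus and truncating Fourier series. The measure $\gamma$ is the law of $\sum g_j\omega_j$ with independent standard normal $g_j$, and it has full support. The generator $\varphi^0=\log(2-|p|^2)$ is interior to $\cK$, and $B$ is bounded near it. So both priors are well defined.

We represent each generator by its version with mean zero. A positive concave function $\Phi$ satisfies $\Phi(p)\ge c\dist(p,\partial\Delta)\sup\Phi$. Hence generators are uniformly bounded in $L^2(\Delta)$ and on each compact subset of $\Delta$.

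Concavity gives $R_\varphi(p,q)\ge e^{\varphi(q)-\varphi(p)}$, and thus $R_\varphi(p,q)R_\varphi(q,p)\ge1$. Therefore
\begin{equation}\label{eq:R}
\max\bigl\{R_\varphi(p,q),\,R_\varphi(p,q)^{-1},\,e^{\varphi(q)-\varphi(p)}\bigr\}\le C(1+\|\varphi\|_k)\qquad(\varphi\in\cK).
\end{equation}
Since $R_\varphi(p,q)=\sum_i\pi_{\varphi,i}(p)q_i/p_i$, every generator satisfies $M^{-1}\le R_\varphi\le M$ on $\cS$.

\begin{lemma}\label{lem:barrier}
For the barrier prior, let $\varphi\in\cK$ and $J=J(\varphi)<\infty$. Then $\kappa_z(\varphi)\ge c/J$ for all $z$. The function $B$ is smooth on the ball $\{\psi:\|\psi-\varphi\|_k\le cJ^{-2}\}$, and for $\psi$ in this ball
\[
D^2B(\varphi)(u,u)\ge J^{20}\|u\|_k^2,\qquad|D^3B(\psi)(u,u,u)|\le CJ^{27}\|u\|_k^3 .
\]
\end{lemma}
\begin{proof}
The map $z\mapsto\kappa_z(\varphi)$ is $CJ$-Lipschitz. If it takes a value at most $x\in(0,1]$, integration over a ball of radius $x/J$ gives $J\ge cx^{-4n}(x/J)^{2d}$. This forces $x\ge c/J$.

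Now $D\kappa_z(\varphi)u=-\partial_v^2u-2\partial_v\varphi\,\partial_vu$ is $O(J^{1/2}\|u\|_k)$, and $D^2\kappa_z(u,u)=-2(\partial_vu)^2$. So $\kappa_z$ changes by at most a factor $2$ on the ball. There, the $j$-th derivative of $J(\cdot)$ in direction $u$ is at most $CJ(J^2\|u\|_k)^j$ in absolute value, for $j\le3$. The chain rule gives the bound on $D^3B$. Finally, $\kappa_z$ is concave in $\varphi$, so $\kappa_z^{-4n}$ is convex and $D^2J(u,u)\ge2\|u\|_k^2$. This gives the bound on $D^2B$.
\end{proof}

\subsection{The mode}
For both priors $G_t$ is convex, lower semicontinuous and bounded below. So $\varphi_t$ exists and is unique. Write $W_t(\varphi)=\frac1t\log V_\varphi(t)$. There are a finite measure $\lambda_t\ge0$ on $Z$ and a number $\epsilon_t\ge0$ with
\begin{equation}\label{eq:EL}
DW_t(\varphi_t)u+\int D\kappa_z(\varphi_t)u\,d\lambda_t=\frac1t\langle\varphi_t,u\rangle_m+2\epsilon_t\langle\varphi_t,u\rangle_k\qquad(u\in H^m).
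\end{equation}
For the barrier prior this is the equation $DF_t(\varphi_t)=0$, with
\[
\epsilon_t=21J(\varphi_t)^{20}/t,\qquad d\lambda_t=4n\epsilon_t\,\kappa_z(\varphi_t)^{-4n-1}dz .
\]
For the conditioned prior it is the Lagrange multiplier theorem \cite[Chapter 8]{L69} for the concave constraint $\kappa(\varphi)\ge0$ in $C(Z)$, which $\varphi^0$ satisfies strictly. In that case $\epsilon_t=0$ and $\lambda_t$ is carried by $\{z:\kappa_z(\varphi_t)=0\}$. In both cases, for $x>0$,
\begin{equation}\label{eq:slack}
\int\kappa_z(\varphi_t)\,d\lambda_t\le\frac{CB(\varphi_t)}t,\qquad\int_{\{\kappa_z(\varphi_t)>x\}}\kappa_z(\varphi_t)\,d\lambda_t\le Cx^{-4n}\epsilon_t .
\end{equation}

By \eqref{eq:EL}, the functional $\langle\varphi_t,\cdot\rangle_m$ extends continuously to $H^k$. The Cameron--Martin formula shows that the law $\widetilde\nu_t$ of $u=\varphi-\varphi_t$ under $\nu_t$ satisfies
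\begin{equation}\label{eq:shift}
d\widetilde\nu_t\propto e^{-\Gamma_t}d\gamma,\qquad\Gamma_t(u)=G_t(\varphi_t+u)-G_t(\varphi_t)+\langle\varphi_t,u\rangle_m .
\end{equation}
For $s<t$ we put
\[
L_su=\frac{\nabla u(\mu(s))\cdot(\mu(s+1)-\mu(s))}{R_{\varphi_t}(\mu(s),\mu(s+1))},\qquad\cE_t(u,u')=\frac1t\sum_{s<t}L_su\,L_su' .
\]
Then $V_{\varphi_t+u}(t)=V_{\varphi_t}(t)\prod_{s<t}(1+L_su)$.

\subsection{Smoothing and universality}\label{sec:approx}
Fix a probability density $\varrho\in C_c^\infty(\Delta)$. For $0<\delta<1$ put
\[
T_\delta\Phi(p)=\int\Phi((1-\delta)p+\delta y)\varrho(y)\,dy .
\]
This operator preserves positivity and concavity. It satisfies $\|T_\delta\Phi\|_{C^j}\le C_j\delta^{-j}\sup|\Phi|$ and $\|T_\delta\Phi-\Phi\|_{C^2}\le C\delta\|\Phi\|_{C^3}$.

\begin{lemma}\label{lem:smooth}
Let $\varphi$ be a generator, let $\Phi=e^\varphi/\sup e^\varphi$, and put
\[
\psi_\delta=\log\bigl(T_\delta\Phi+\delta(2-|p|^2)\bigr).
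\]
Then $\psi_\delta$ is interior to $\cK$ and $\|\psi_\delta\|_m^2+B(\psi_\delta)\le C\delta^{-C}$. If $\QQ$ is an absolutely continuous law on $\cS$, then $W_\QQ(\psi_\delta)\to W_\QQ(\varphi)$ as $\delta\to0$. If its first marginal density is in $L^{1+\epsilon}$, the difference is $O(\delta^{c})$ with $c=c(\epsilon)>0$.
\end{lemma}
\begin{proof}
The first claims follow from $e^{\psi_\delta}\ge\delta$ and $\kappa_z(\psi_\delta)\ge c\delta$.

Let $\eta=\delta^{1/6}$. On $\{\dist(p,\partial\Delta)>\eta\}$ we have $\Phi\ge c\eta$ and $|\nabla\Phi|\le1/\eta$. The Hessian measure of $\Phi$ has mass at most $C\eta^{-2}$ there, as one sees by testing its trace against a cutoff. Hence, for small $\delta$, the $L^1$ norm of $\nabla\psi_\delta-\nabla\varphi$ on $\{\dist(p,\partial\Delta)>2\eta\}$ is at most $C\delta\eta^{-4}=C\eta^2$. So $|\nabla\psi_\delta-\nabla\varphi|\le\eta$ outside a set of Lebesgue measure $C\eta$. Both returns lie in $[M^{-1},M]$. The remaining claims follow from absolute continuity and H\"older's inequality.
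\end{proof}

The next lemma is Wong's Glivenko--Cantelli property \cite[Theorem 1.3(i)]{W15}, for general sequences of measures.

\begin{lemma}\label{lem:GC}
The generators form a compact set under locally uniform convergence. If $\QQ$ is an absolutely continuous law on $\cS$, then $W_\QQ$ is continuous on this set. If $\QQ_j\to\QQ$ weakly on $\cS$, then $\sup_{\FG}|W_{\QQ_j}-W_\QQ|\to0$.
\end{lemma}
\begin{proof}
Compactness follows from concavity and local boundedness. Suppose $\psi_j\to\psi$ locally uniformly, $p_j\to p$, and $\psi$ is differentiable at $p$. Then any supergradients of $\psi_j$ at $p_j$ converge to $\nabla\psi(p)$ \cite[Theorem 24.5]{R70}. The extended continuous mapping theorem gives $W_{\QQ_j}(\psi_j)\to W_\QQ(\psi)$. Both assertions follow by passing to subsequences.
\end{proof}

Each $\psi_\delta$ lies in the support of both priors, so both are universal. By Lemma \ref{lem:GC}, they satisfy $\frac1t\log\widehat V(t)\to\max_{\FG}W$ under Wong's hypotheses.

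\section{Gaussian approximation on arbitrary paths}
In this section $\nu_0$ is the barrier prior. Fix a path and a time $t$, and abbreviate $J=J(\varphi_t)$.

\subsection{Volatility pushes the mode against the barrier}
Subtracting a constant from a positive concave function increases what its portfolio earns from volatility. The mode can resist this gain only if its penalty is large.

\begin{lemma}\label{lem:vol}
We have $Q_t\le CJ^C$.
\end{lemma}
\begin{proof}
Let $\Phi=e^{\varphi_t}/\min e^{\varphi_t}$. By \eqref{eq:R} and Lemma \ref{lem:barrier},
\[
1\le\Phi\le CJ^{1/2},\qquad-\partial_v^2\Phi\ge c/J,\qquad\|\Phi\|_{C^3}\le CJ^2 .
\]
Put $\Psi=T_\delta\Phi-\frac12$ with $\delta=c'J^{-4}$ and $c'$ small. Then $\Phi/4\le\Psi\le(1-cJ^{-1/2})\Phi$ and $-\partial_v^2\Psi\ge(1-Cc'/J)(-\partial_v^2\Phi)$.

Let $x_\Phi(p,q)=[\Phi(p)+\nabla\Phi(p)\cdot(q-p)-\Phi(q)]/\Phi(q)$, and define $x_\Psi$ likewise. The preceding bounds give
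\[
x_\Psi\ge(1+cJ^{-1/2})x_\Phi,\qquad x_\Phi\ge cJ^{-3/2}|q-p|^2 .
\]
Hence $\log(1+x_\Psi)-\log(1+x_\Phi)\ge cJ^{-2}|q-p|^2$. Since $R_{\log\Phi}=(1+x_\Phi)\Phi(q)/\Phi(p)$, summing along the path yields
\[
\log V_{\log\Psi}(t)-\log V_{\varphi_t}(t)\ge cJ^{-2}Q_t-\log4 .
\]
By minimality of $\varphi_t$, the left side is at most $\frac12\|\log\Psi\|_m^2+B(\log\Psi)$. This is at most $CJ^C$, because $\Psi\ge\frac14$, $\|\Psi\|_{C^m}\le CJ^C$ and $\kappa_z(\log\Psi)\ge cJ^{-3/2}$.
\end{proof}

\subsection{The Laplace approximation}
Let $\varphi_t+\xi$ have law $\gamma_t$. Define the norm
\[
N(u)=J^9\|u\|_k+\Bigl(\sum_{s<t}|L_su|^3\Bigr)^{1/3}.
\]

\begin{lemma}\label{lem:N}
We have $\EE N(\xi)\le CJ^{-1/2}$.
\end{lemma}
\begin{proof}
Let $P$ be a quadratic form with $0\le P\le D^2G_t(\varphi_t)$ and $P\le y\|\cdot\|_k^2$, where $y\ge1$. Identify it with an operator on $H^m$. By \eqref{eq:eig} and the min-max principle, its $j$-th eigenvalue is at most $Cyj^{-20}$. Therefore
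\begin{equation}\label{eq:trace}
\EE P(\xi)=\operatorname{tr}P(I+K_t)^{-1}\le\operatorname{tr}P(I+P)^{-1}\le Cy^{1/20}.
\end{equation}
Taking $P=J^{20}\|\cdot\|_k^2$ gives $\EE\|\xi\|_k^2\le CJ^{-19}$. This handles the first term of $N$.

Put $\sigma_s^2=\EE(L_s\xi)^2$. By \eqref{eq:R},
\begin{equation}\label{eq:L}
|L_su|\le CJ^{1/2}|\mu(s+1)-\mu(s)|\,\|u\|_k,
\end{equation}
so $\sigma_s\le CJ^{-9}$. Let $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ be the ordered values. Apply \eqref{eq:trace} to the sum of $(L_su)^2$ over the $i$ indices with the largest $\sigma_s$. This gives $i\sigma_{(i)}^2\le C(iJ)^{1/20}$. Consequently
\[
\EE\sum_s|L_s\xi|^3\le C\sigma_{(1)}^{1/2}\sum_i\sigma_{(i)}^{5/2}\le CJ^{-9/2+1/16}\sum_ii^{-19/16}\le CJ^{-4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
By Lemma \ref{lem:vol}, it suffices to prove the estimates with error $O(1/J)$ when $J$ is large. Let $\mathcal R(u)=\Gamma_t(u)-\frac12D^2G_t(\varphi_t)(u,u)$. This is the second order Taylor remainder of $G_t$ at $\varphi_t$. By \eqref{eq:shift}, the density of $\widetilde\nu_t$ with respect to the law of $\xi$ is proportional to $e^{-\mathcal R}$, and
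\begin{equation}\label{eq:Vhat}
\widehat V(t)=\mathcal Z^{-1}e^{-F_t(\varphi_t)}\det(I+K_t)^{-1/2}\,\EE e^{-\mathcal R(\xi)} .
\end{equation}

Put $\tau=J^{-1/3}$. On $\{N\le2\tau\}$, Lemma \ref{lem:barrier} and the expansion of $\log(1+L_su)$ give $|\mathcal R|\le CN^3\le C/J$. By Lemma \ref{lem:N} and Gaussian concentration, $N(\xi)\ge\tau$ has probability at most $C\exp(-cJ^{1/3})$. Hence
\[
\widetilde\nu_t(\tau\le N\le2\tau)\le C\exp(-cJ^{1/3})\,\widetilde\nu_t(N\le\tau).
\]
By \eqref{eq:L} and Lemma \ref{lem:vol}, $N(u)\le CJ^C\|u\|_m$. So Lemma \ref{lem:BL}(ii) in the Appendix gives
\[
\widetilde\nu_t(N\ge2\tau)\le CJ^C\exp(-cJ^{1/3})\le C/J .
\]
Thus both measures give mass $1-O(1/J)$ to a set on which $\mathcal R=O(1/J)$. This proves the total variation bound and shows that the expectation in \eqref{eq:Vhat} is $1+O(1/J)$. On the same set $|\pi_\varphi-\pi_{\varphi_t}|\le CJ^{-9}$. Since portfolio weights are bounded, the estimate for $\widehat\pi(t)$ follows.
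\end{proof}

\section{The Gaussian free field}
We now work under the hypotheses of Theorem \ref{thm:gff}, with either prior. Constants may depend on the market and on fixed sets and test functions, but not on $t$, which is taken large. Put
\[
\theta=\frac a{20n},\qquad\text{so that}\qquad\frac km\le\frac\theta{10}.
\]
Comparing $F_t(\varphi_t)$ with $F_t(\varphi^0)$, and interpolating between $L^2$ and $H^m$, we get
\begin{equation}\label{eq:apriori}
\|\varphi_t\|_m^2+B(\varphi_t)\le Ct,\qquad\|\varphi_t\|_k\le Ct^\theta,\qquad\epsilon_t\le Ct^{-1/21}\le Ct^{-a}.
\end{equation}
For $\varphi\in\cK$, the function $R_\varphi$ is $C\|\varphi\|_k$-Lipschitz and is at least $1/M$ on $\cS$. So Assumption \ref{ass:rate} gives
\begin{equation}\label{eq:data}
\begin{aligned}
|W_t(\varphi)-W(\varphi)|&\le Ct^{-a}\|\varphi\|_k,\\
|DW_t(\varphi)u-DW(\varphi)u|&\le Ct^{-a}(1+\|\varphi\|_k)\|u\|_k .
\end{aligned}
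\end{equation}
For $\psi\in\cK\cap H^m$, take $u=\psi-\varphi_t$ in \eqref{eq:EL}. Concavity of $W_t$ and of $\kappa_z$, together with \eqref{eq:slack}, gives
\begin{equation}\label{eq:mass}
\int\kappa_z(\psi)\,d\lambda_t\le W_t(\varphi_t)-W_t(\psi)+\frac{CB(\varphi_t)+\|\psi\|_m^2}t+\epsilon_t\|\psi\|_k^2 .
\end{equation}
The choice $\psi=\varphi^0$ shows that $\lambda_t(Z)\le C$.

\subsection{Interior convergence of the mode}
\begin{proposition}\label{prop:interior}
We have $\nabla\varphi_t\to\nabla\varphi^*$ in $C^2$ on compact subsets of $U$.
\end{proposition}

Direct interpolation does not suffice. Since $\varphi^*$ may be singular outside $U$, the available bound on $\varphi_t-\varphi^*$ is $t^{-b}$ with $b$ of order $1/m$, which is too weak against \eqref{eq:apriori}. Instead we show that locally $\varphi_t$ is much closer to another smooth function, which nearly solves the same equation as $\varphi^*$.

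Define
\[
\fl(p,y)=\int\frac{q-p}{1+y\cdot(q-p)}\,\rho(p,q)\,dq,\qquad\text{so that}\qquad DW(\varphi)u=\int\fl(p,\nabla\varphi)\cdot\nabla u\,dp .
\]
We suppress the argument $p$. The function $\fl$ is smooth near the graph of $\nabla\varphi^*$ over $U$, and $-D_y\fl(\nabla\varphi^*)=A$. Small perturbations of $\varphi^*$ by elements of $C_c^\infty(U)$ are generators. Hence $\dv\fl(\nabla\varphi^*)=0$ in $U$. For $O\subset\Delta$ we write $\lambda_t(O)$ for the mass of $\{(p,v):p\in O\}$.

\begin{definition}
Let $p_0\in U$ and $0<b\le a/2$, and write $x=t^{-b}$. Property $\mathsf P(b)$ holds at $p_0$ if there are a ball $O\Subset U$ centered at $p_0$ and functions $\chi_t\in C^\infty(\overline O)$ such that:
\begin{enumerate}
\item[(a)] $\nabla\chi_t\to\nabla\varphi^*$ in every $C^j(\overline O)$;
\item[(b)] $f_t=\dv\fl(\nabla\chi_t)$ satisfies $\|f_t\|_{C^j(\overline O)}\le C_jx^{1/2}$ for every $j$;
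\item[(c)] $\displaystyle\int_O|\nabla(\varphi_t-\chi_t)|^2+\lambda_t(O)+\frac1t\|\varphi_t\|_{H^m(O)}^2\le Cx$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:start}
At each $p_0\in U$, property $\mathsf P(b)$ holds for some $b>0$.
\end{lemma}
\begin{proof}
Take any ball $O\Subset U$ centered at $p_0$, and $\chi_t=\varphi^*$. Only (c) needs proof. Apply Lemma \ref{lem:smooth} to $\varphi^*$, with $\delta$ a small negative power of $t$. For some $b\in(0,a/2]$ we obtain $\psi=\psi_\delta$ with
\[
\|\psi\|_m^2+B(\psi)\le Ct^\theta,\qquad W(\psi)\ge W(\varphi^*)-Ct^{-b}.
\]
By \eqref{eq:apriori} and \eqref{eq:data},
\[
W_t(\varphi_t)-W_t(\psi)\le W(\varphi_t)-W(\varphi^*)+Ct^{-b}\le Ct^{-b}.
\]
Together with $F_t(\varphi_t)\le F_t(\psi)$, the first of these inequalities gives
\[
\frac1t\Bigl(\frac12\|\varphi_t\|_m^2+B(\varphi_t)\Bigr)+W(\varphi^*)-W(\varphi_t)\le Ct^{-b}.
\]
Since $\nabla\psi\to\nabla\varphi^*$ in $C^1(\overline O)$, we have $\kappa_z(\psi)\ge c$ over $O$. So \eqref{eq:mass} yields $\lambda_t(O)\le Ct^{-b}$. Finally, compare $\varphi^*$ with the generator $(\varphi^*+\varphi_t)/2$. Strong concavity of the logarithm on $[M^{-1},M]$ gives
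\[
W(\varphi^*)-W(\varphi_t)\ge c\int(R_{\varphi_t}-R_{\varphi^*})^2\,d\PP\ge c\int_O|\nabla(\varphi_t-\varphi^*)|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:improve}
Let $\beta=1/(16m)$. If $\mathsf P(b)$ holds at $p_0$, then so does $\mathsf P(b')$, where $b'=\min\{(1+\beta)b,\,a/2\}$.
\end{lemma}
\begin{proof}
Take concentric balls $O_3\Subset O_2\Subset O_1\Subset O$, and put $e=\varphi_t-\chi_t$.

\emph{Step 1: a uniform bound.} Since $\varphi_t$ is concave, $D^2e\le CI$ on $O$. Thus
\[
(\nabla e(p')-\nabla e(p))\cdot(p'-p)\le C|p'-p|^2 .
\]
Let $p\in O_1$ and $y=|\nabla e(p)|$. If $p'-p$ makes an angle at most $\pi/3$ with $-\nabla e(p)$, and $|p'-p|\le c\min\{y,1\}$, it follows that $|\nabla e(p')|\ge y/4$. By (c), $y^2\min\{y,1\}^d\le Cx$. Hence
\begin{equation}\label{eq:sup}
\sup_{O_1}|\nabla e|\le Cx^{1/(d+2)} .
\end{equation}

\emph{Step 2: a Newton correction.} The matrices $A_t=-D_y\fl(\nabla\chi_t)$ converge smoothly to $A$. Split $e=w+u$ on $O_1$, where
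\[
\dv(A_t\nabla w)=f_t,\qquad u\in H_0^1(O_1).
\]
The energy estimate bounds $\nabla w$ and $\nabla u$ by $Cx^{1/2}$ in $L^2(O_1)$. Interior elliptic estimates bound $\nabla w$ by $C_jx^{1/2}$ in every $C^j(\overline O_2)$. Thus $\chi_t'=\chi_t+w$ satisfies (a) on $O_2$. It also satisfies (b) with exponent $b'\le2b$, because
\[
\dv\fl(\nabla\chi_t')=\dv\bigl[\fl(\nabla\chi_t+\nabla w)-\fl(\nabla\chi_t)+A_t\nabla w\bigr]
\]
is bounded by $C_jx$ in $C^j(\overline O_2)$. Moreover $u=\varphi_t-\chi_t'$, and \eqref{eq:sup} with Poincar\'e's inequality gives
\begin{equation}\label{eq:uC1}
\|u\|_{C^1(\overline O_2)}\le Cx^{1/(d+2)}\le Cx^\beta .
\end{equation}
In particular $\chi_t'$ is bounded in every $C^j(\overline O_2)$.

By \eqref{eq:sup}, $|\fl(\nabla\varphi_t)-\fl(\nabla\chi_t)+A_t\nabla e|\le C|\nabla e|^2$ on $O_1$. Insert this in \eqref{eq:EL}, and use \eqref{eq:apriori}, \eqref{eq:data} and the equation for $w$. For every $\psi\in H^m$ with compact support in $O_1$ we obtain
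\begin{multline}\label{eq:key}
\Bigl|\int A_t\nabla u\cdot\nabla\psi-\int D\kappa_z(\varphi_t)\psi\,d\lambda_t+\frac1t\langle\varphi_t,\psi\rangle_m\Bigr|\\
\le Cx\sup|\nabla\psi|+Ct^{-a+\theta}\|\psi\|_k .
\end{multline}

\emph{Step 3: a gain in $L^2$.} We have $\lambda_t(O)\le Cx$, $\|\varphi_t\|_m/t\le Ct^{-1/2}$ and $x\ge t^{-a/2}$, and $\nabla\varphi_t$ is bounded on $O_1$. So \eqref{eq:key} implies
\[
\Bigl|\int A_t\nabla u\cdot\nabla\psi\Bigr|\le Cx\|\psi\|_m .
\]
Let $\zeta\in H_0^1(O_1)$ solve $-\dv(A_t\nabla\zeta)=u$. Then $\|\zeta\|_{H^2(O_1)}\le C\|u\|_{L^2}$, and the extension of $\zeta$ by zero obeys the same bound in $H^{5/4}(\mathbb R^d)$. Contracting and mollifying it at scale $\delta$ gives $\psi\in C_c^\infty(O_1)$ with
\[
\|\nabla(\zeta-\psi)\|_{L^2}\le C\delta^{1/4}\|u\|_{L^2},\qquad\|\psi\|_m\le C\delta^{-m}\|u\|_{L^2}.
\]
Since $\|u\|_{L^2}^2=\int A_t\nabla u\cdot\nabla\zeta$, the choice $\delta=x^{1/(4m)}$ yields
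\begin{equation}\label{eq:uL2}
\|u\|_{L^2(O_1)}\le C(x^{1/2}\delta^{1/4}+x\delta^{-m})\le Cx^{1/2+\beta}.
\end{equation}

\emph{Step 4: a Caccioppoli inequality.} Take $\psi=\eta u$ in \eqref{eq:key}, where $0\le\eta\in C_c^\infty(O_2)$ equals $1$ on $O_3$. By \eqref{eq:apriori} and \eqref{eq:uC1}, the right side is at most $Cx^{1+\beta}+Ct^{-a+2\theta}$. We bound the three terms on the left from below.

First, by \eqref{eq:uL2},
\[
\int A_t\nabla u\cdot\nabla(\eta u)\ge c\int_{O_3}|\nabla u|^2-Cx^{1+\beta}.
\]
Second, the product rule, \eqref{eq:uC1} and concavity of $\kappa_z$ give, over $O_2$,
\[
-D\kappa_z(\varphi_t)(\eta u)\ge\eta\bigl(\kappa_z(\chi_t')-\kappa_z(\varphi_t)\bigr)-Cx^\beta .
\]
Here $\kappa_z(\chi_t')\ge2c_1>0$, because $U$ is regular. Split according to whether $\kappa_z(\varphi_t)$ exceeds $c_1$, and use \eqref{eq:slack}. This gives
\[
-\int D\kappa_z(\varphi_t)(\eta u)\,d\lambda_t\ge c_1\lambda_t(O_3)-Cx^{1+\beta}-Ct^{-a}.
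\]
Third, interpolation gives $\|\varphi_t\|_{H^{m-1}(O)}\le C(tx)^{(1-1/m)/2}$. By Leibniz's rule,
\[
\frac1t\langle\varphi_t,\eta(\varphi_t-\chi_t')\rangle_m\ge\frac1t\|\varphi_t\|_{H^m(O_3)}^2-\frac Ct(tx)^{1-1/(2m)} .
\]
The last term is at most $Cx^{1+\beta}$, since $tx\ge1/x$. Adding the three bounds proves (c) on $O_3$ for $\chi_t'$, with exponent $b'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interior}]
Lemma \ref{lem:start} and finitely many applications of Lemma \ref{lem:improve} give $\mathsf P(a/2)$ at each point of $U$. With $\vartheta=(k-1)/(m-1)\le\theta$, interpolation on the corresponding ball gives
\[
\|\nabla(\varphi_t-\chi_t)\|_{H^{k-1}(O)}\le Ct^{-a(1-\vartheta)/4+\vartheta/2}\to0 .
\]
Now use (a) and the embedding of $H^{k-1}(O)$ in $C^2(\overline O)$.
\end{proof}

\subsection{Variance bounds}
Write $\cE(u,h)=\langle\nabla u,\nabla h\rangle_A$, and put
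\[
\mathcal B_t=\{u\in H^m:\ t^{-1}\|u\|_m^2+\cE_t(u,u)\le1\}.
\]
On $\cK$, the Hessian of $-\log V_\varphi(t)$ is at least $M^{-4}t\cE_t$. Absorb this quadratic form in the Gaussian measure and apply Lemma \ref{lem:BL}(i). For every continuous linear functional $\ell$ on $H^k$ we get
\begin{equation}\label{eq:var}
t\Var_{\nu_t}\ell\le M^4\sup_{u\in\mathcal B_t}\ell(u)^2 .
\end{equation}

\begin{lemma}\label{lem:sample}
For each ball $O\Subset U$ and all $u\in H^k$,
\begin{equation}\label{eq:sample}
\int_O|\nabla u|^2\le C\cE_t(u,u)+Ct^{-a/2}\|\nabla u\|_{C^1(O)}^2 .
\end{equation}
If $u_t\in\mathcal B_t$, then $\nabla u_t$ is bounded in $L^2_{\mathrm{loc}}(U)$, each weak limit point $g$ has $\|g\|_A\le1$, and $\cE_t(u_t,h)-\cE(u_t,h)\to0$ for every $h\in\cD$.
\end{lemma}
\begin{proof}
The function
\[
\min\{1,t^{a/2}\dist(p,O^c)\}\,\bigl(\nabla u(p)\cdot(q-p)\bigr)^2
\]
has Lipschitz constant at most $Ct^{a/2}\|\nabla u\|_{C^1(O)}^2$. Its $\PP_t$-integral is at most $M^2\cE_t(u,u)$. Its $\PP$-integral is at least $c\int_O|\nabla u|^2-Ct^{-a/2}\sup_O|\nabla u|^2$. This proves \eqref{eq:sample}.

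For $u_t\in\mathcal B_t$, put $y=\|\nabla u_t\|_{L^2(O)}$. Interpolation gives $\|\nabla u_t\|_{C^1(O)}\le C(1+y)t^\theta$. Then \eqref{eq:sample} gives $y^2\le C+o(1)(1+y)^2$, so $y\le C$.

Consider the integrand of $\cE_t(u_t,h)$, and that of $\cE_t(u_t,u_t)$ multiplied by a cutoff $\eta\in C_c^\infty(U)$ with $0\le\eta\le1$. Both have Lipschitz constants $O(t^{3\theta})$ on $\cS$. So we may replace $\PP_t$ by $\PP$ with error $o(1)$. By Proposition \ref{prop:interior} and the local $L^2$ bound, we may then replace $\varphi_t$ by $\varphi^*$ with error $o(1)$. This proves the last assertion and shows that $\int\eta A\nabla u_t\cdot\nabla u_t\le1+o(1)$. Weak lower semicontinuity gives $\|g\|_A\le1$.
\end{proof}

Taking for $u_t$ a small multiple of $h$, we see that $\cE_t(h,h)\to\cE(h,h)$ for $h\in\cD$.

\subsection{Asymptotic normality}
\begin{lemma}\label{lem:clt}
Let $h\in\cD$. Under $\widetilde\nu_t$, the variable $X_t=\sqrt t\,\cE_t(u,h)$ converges in law to the normal law with mean $0$ and variance $\cE(h,h)$. If $S_t:H^k\to[0,1]$ are measurable and invariant under translation by multiples of $h$, then $\operatorname{Cov}(S_t,f(X_t))\to0$ for every bounded continuous $f$.
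\end{lemma}
\begin{proof}
Integration by parts gives $|\langle h,u\rangle_m|\le C\|u\|_k$. By Proposition \ref{prop:interior}, over the support of $\nabla h$ we have $\kappa_z(\varphi_t)\ge c$, and $\nabla\varphi_t$ is bounded there.

\emph{The barrier prior.} Since $Q_t\to\infty$, Theorem \ref{thm:tv} lets us replace $u$ by the Gaussian vector $\xi$. Its squared Cameron--Martin norm is $P_t+t\cE_t$, where $P_t=\|\cdot\|_m^2+D^2B(\varphi_t)$. The bounds just noted give $P_t(h,h)\le CJ(\varphi_t)^{20}=o(t)$. The variable
\[
t^{-1/2}P_t(\xi,h)+\sqrt t\,\cE_t(\xi,h)
\]
is centered normal with variance $t^{-1}P_t(h,h)+\cE_t(h,h)$, and it is independent of $S_t(\xi)$. Its first term has variance at most $P_t(h,h)/t\to0$. Both claims follow.

\emph{The conditioned prior: concentration.} Let $g(x)=x-\log(1+x)$. By \eqref{eq:EL} and \eqref{eq:shift}, for $u\in\cK-\varphi_t$,
\begin{equation}\label{eq:Gamma}
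\Gamma_t(u)=\sum_{s<t}g(L_su)+t\int D\kappa_z(\varphi_t)u\,d\lambda_t .
\end{equation}
The integral is nonnegative, since $\kappa_z$ is concave and $\kappa_z(\varphi_t)=0$ for $\lambda_t$-almost every $z$. Also $1+L_su\in[M^{-2},M^2]$. Hence $\Gamma_t(u)\ge ct\cE_t(u,u)$.

Let $u_0=t^{-3}(\varphi^0-\varphi_t)$. Then $\kappa_z(\varphi_t+u_0)\ge ct^{-3}$ and $\|u_0\|_m\le1$. By \eqref{eq:apriori}, the $H^k$-ball of radius $t^{-4}$ about $u_0$ lies in $\cK-\varphi_t$. On this ball $\Gamma_t\le C$, since $\lambda_t(Z)\le C$. The Cameron--Martin formula and Lemma \ref{lem:ball} give
\[
\int e^{-\Gamma_t}d\gamma\ge c\,\gamma(\|u\|_k\le t^{-4})\ge\exp(-Ct^\theta).
\]
On the other hand, $\gamma(\|u\|_k>t^\theta)\le C\exp(-ct^{2\theta})$. So the sets
\[
\Omega_t(j)=\{u:\ \|u\|_k\le jt^\theta,\ t\cE_t(u,u)\le j^2t^{2\theta}\},\qquad j=1,2,
\]
have $\widetilde\nu_t$-mass tending to one.

On $\Omega_t(2)$, \eqref{eq:sample} gives $\|\nabla u\|_{L^2(O)}\le Ct^{\theta-a/4}$ for each ball $O\Subset U$. Interpolating between $L^2$ and $C^2$,
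\begin{equation}\label{eq:C2}
\|\nabla u\|_{C^1(O)}\le Ct^{\theta-a/(2d+8)}\to0 .
\end{equation}

\emph{The conditioned prior: translation.} Fix $y\in\mathbb R$ and put $h_t=yh/\sqrt t$. Let $u\in\Omega_t(2)$. By \eqref{eq:C2}, both $\varphi_t+u$ and $\varphi_t+u+h_t$ satisfy the constraint strictly over the support of $\nabla h$. Elsewhere they have the same values of $\kappa_z$. So one belongs to $\cK$ exactly when the other does. Also $\lambda_t$ vanishes over the support of $\nabla h$. For $u\in\Omega_t(2)\cap(\cK-\varphi_t)$, Taylor's formula in \eqref{eq:Gamma} therefore gives
\[
\Gamma_t(u+h_t)-\Gamma_t(u)=yX_t+\tfrac12y^2\cE_t(h,h)+O(t^{2\theta-1/2}).
\]
The Cameron--Martin density for translating $\gamma$ by $h_t$ is $\exp O(t^{\theta-1/2})$ on $\Omega_t(2)$. Since $\Omega_t(2)+h_t\supset\Omega_t(1)$, a change of variables yields
\[
\int_{\Omega_t(2)}S_t\,e^{-yX_t}\,d\widetilde\nu_t=e^{y^2\cE(h,h)/2}\int S_t\,d\widetilde\nu_t+o(1).
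\]
This holds for every real $y$, and also with $S_t=1$. Pass to subsequences along which $\int S_t\,d\widetilde\nu_t$ converges. The continuity theorem for Laplace transforms gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gff}]
(i) By \eqref{eq:var} and Lemma \ref{lem:sample}, $\Var\int Y_t\cdot f\le C\|f\|_{L^2}^2$, uniformly over vector fields $f$ supported in a fixed compact subset of $U$. On bounded sets the embedding $L^2\subset H^{-\sigma}$ is Hilbert--Schmidt for $\sigma>d/2$. So $Y_t$ has locally bounded second moments in each such space. Tightness follows from the compact embeddings between them.

Let $Y$ be a limit point. The same two results give
\[
\EE\langle Y,f\rangle_A^2\le M^4\|f\|_A^2
\]
for test fields $f$. So $f\mapsto\langle Y,f\rangle_A$ extends continuously to all $f$ with $\|f\|_A<\infty$.

Let $h\in\cD$. The variables $X_t$ of Lemma \ref{lem:clt} have bounded variance and a centered limit, so their means tend to zero. By \eqref{eq:var} and Lemma \ref{lem:sample}, the variance of $X_t-\langle Y_t,\nabla h\rangle_A$ tends to zero. Hence $\langle Y,\nabla h\rangle_A$ is centered normal with variance $\|\nabla h\|_A^2$.

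If $f$ is a test field with $\langle f,\nabla h\rangle_A=0$, then $\langle Y_t,f\rangle_A$ is invariant under translation along $h$. So Lemma \ref{lem:clt} shows that $\langle Y,f\rangle_A$ is independent of $\langle Y,\nabla h\rangle_A$. By approximation, normality and independence persist when $\nabla h$ is replaced by any element of the range of $\Pi$, and $f$ by any element of its kernel. Define
\[
\langle\mathbf G,f\rangle_A=\langle Y,\Pi f\rangle_A,\qquad\langle\mathbf H,f\rangle_A=\langle Y,f-\Pi f\rangle_A .
\]
Both have versions in $H^{-\sigma}_{\mathrm{loc}}(U)$, by the variance bound. They are independent, since their joint characteristic functional factorizes, and $\mathbf G$ has the stated law.

The field $\mathbf H$ annihilates gradients of test functions, so $\dv(A\mathbf H)=0$. If $f$ is a test field with $\dv(Af)=0$, then $\langle Y,f\rangle_A=0$ and $\Pi f=0$. So $\mathbf H$ is also curl free. It is therefore locally a gradient, and it is smooth by elliptic regularity.

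(ii) If $n=2$, every test field is the derivative of an element of $\cD$. Thus $\Pi$ is the identity and $\mathbf H=0$.

Suppose $U=\Delta$. We claim that every weak limit $g$ in Lemma \ref{lem:sample} lies in the range of $\Pi$. It has the form $g=\nabla u$, with $u\in H^1_{\mathrm{loc}}(\Delta)$ of finite energy. By truncation it suffices to treat bounded $u$. Let $\eta$ be a smooth compactly supported function on $\mathbb R$ equal to $1$ near $0$, and put
\[
\eta_j(p)=\eta\Bigl(j^{-1}\sum_i\log p_i\Bigr).
\]
These functions have compact support in $\Delta$ and tend to $1$. On $\cS$,
\[
|\nabla\eta_j(p)\cdot(q-p)|\le\frac Cj\sum_i\Bigl|\frac{q_i}{p_i}-1\Bigr|\le\frac Cj .
\]
Hence $\|\nabla\eta_j\|_A\to0$, and $\nabla(\eta_ju)\to\nabla u$ in the norm $\|\cdot\|_A$. Mollification proves the claim. Now \eqref{eq:var} gives $\EE\langle Y,f\rangle_A^2\le M^4\|\Pi f\|_A^2$, so again $\mathbf H=0$.
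\end{proof}

\section{The rate of convergence of the market}
\subsection{An example}\label{sec:example}
Fix $\alpha\in(1/n,1/(n-1))$ and let $\varphi^*(p)=\alpha\sum_i\log p_i$. Its portfolio has weights $\alpha+(1-n\alpha)p_i$. For a unit tangent vector $v$, the numbers $y_i=v_i/p_i$ take both signs. So $(\sum y_i)^2\le(n-1)\sum y_i^2$, and $\kappa_z(\varphi^*)>0$ over $\Delta$.

Let $\zeta$ be a random tangent vector such that $\zeta/\varepsilon$ has a fixed smooth radial density, positive exactly on the open unit ball. Here $\varepsilon$ is small, and the covariance of $\zeta$ is $\varsigma^2I$ with $\varsigma$ proportional to $\varepsilon$. Let $\mathsf N(p,\cdot)$ be the law of $q$, where
\[
q_i=p_i(1+\zeta_i-p\cdot\zeta).
\]
It has mean $p$. So for every generator $\varphi$,
\[
\mathsf K_\varphi(p,dq)=R_\varphi(p,q)\,\mathsf N(p,dq)
\]
is a Markov kernel, with steps in $\cS$ for $M=2$. For any generator $\psi$, the ratio $R_\psi/R_\varphi$ has mean one under $\mathsf K_\varphi(p,\cdot)$. By Jensen's inequality, $\varphi$ maximizes $W_\QQ$ for every stationary pair law $\QQ$ of this kernel.

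\begin{proposition}\label{prop:example}
Let $\varphi$ be a generator that agrees with $\varphi^*$ outside a compact subset of $\Delta$. The chain with kernel $\mathsf K_\varphi$ has a unique stationary pair law, and satisfies Assumption \ref{ass:rate} almost surely with $a=\min\{1/21,1/(8n)\}$. Any open set on which $e^\varphi$ is smooth with negative definite Hessian is regular.
\end{proposition}
\begin{proof}
Let $x$ be the projection of $(\log p_i)_i$ on the tangent space, and let $\bar e$ be the barycenter of $\Delta$. Outside a compact set, $R_\varphi=1-n\alpha\,p\cdot\zeta$. Expanding the logarithm shows that the mean increment of $x$ there is
\[
-(n\alpha-1)\varsigma^2(p-\bar e)+O(\varepsilon^3).
\]
Also $x\cdot(p-\bar e)\ge\max_ix_i-\log n\ge c|x|-\log n$. For small $\varepsilon$, therefore, $|x|$ has bounded increments and uniformly negative drift outside a compact set. So $e^{c|x|}$ satisfies a geometric drift condition for some $c>0$. The transition density is locally bounded below near the diagonal, so the chain is irreducible and aperiodic and compact sets are small. By \cite[Chapters 15 and 16]{MT09}, it is geometrically ergodic, and $e^{c|x|}$ is integrable under its invariant law.

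The invariant density is smooth and positive, and is at most $C/\prod_ip_i\le Ce^{C|x|}$. Hence it lies in $L^{1+\epsilon}$ for small $\epsilon$. The assertion on regular sets also follows.

Finally, partition $\Delta\times\Delta$ into $O(\delta^{-2d})$ cells of diameter $\delta$. Geometric ergodicity gives $\EE\,\mathcal W_1(\PP_t,\PP)\le C(\delta+\delta^{-2d}t^{-1/2})$, which is $O(t^{-1/(4d+2)})$ for a suitable $\delta$. Markov's inequality and the Borel--Cantelli lemma along $t=j^{8n}$ give $\mathcal W_1(\PP_t,\PP)=O(1/j)$ almost surely. Between consecutive such times, $\PP_t$ changes by $O(1/j)$.
\end{proof}

\subsection{Failure without a rate}
The idea is that a small fraction $\delta$ of the observations can decide the optimal generator in a region that the market otherwise avoids. A wealth distribution of width $t^{-1/2}$ can move by only $O(\sqrt\delta)$ during those observations, so it cannot follow.

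A \emph{loop} is a finite path from $\bar e$ to $\bar e$ with steps in $\cS$. Every law on $\cS$ with equal marginals is a weak limit of empirical measures of loops. To see this, run a stationary Markov chain with this pair law. Its empirical measures converge almost surely to a random limit whose mean is the given law. By recurrence, arbitrarily long pieces of almost every trajectory can be closed into loops with a bounded number of extra steps. Concatenating loops produces convex combinations.

\begin{proof}[Proof of Theorem \ref{thm:no}]
Let $\PP$ be the stationary pair law of $\mathsf K_{\varphi^*}$, with $M=2$. Put
\[
\ell(\varphi)=\langle\nabla\varphi,\nabla h\rangle_A=-\int\varphi\,\dv(A\nabla h).
\]
This is continuous on the compact set of generators. Call a time $t$ \emph{$K$-good} if some interval $I_t$ of length $K/\sqrt t$ satisfies $\nu_t(\ell\notin I_t)\le1/16$. It suffices to construct a path with $\PP_t\to\PP$ that has, for every integer $K$, a time that is not $K$-good. Fix $K$ for the first three steps.

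\emph{Step 1: a market with a hole.} Choose $p_0$ with $\dv(A\nabla h)(p_0)\ne0$, and let $O$ be the ball of small radius $r$ about $p_0$. Modify $\mathsf N$ as follows: when $q$ lands in $O$, add an independent vector uniform on the annulus $3r<|y|<4r$. The new kernel still has mean $p$. Multiply it by $R_{\varphi^*}$.

The resulting Feller kernel has steps in $\cS$. It agrees with $\mathsf K_{\varphi^*}$ outside a fixed compact set, and converges to it uniformly in total variation as $r\to0$. It satisfies the same drift condition, uniformly in $r$. So it has invariant laws, these are tight, and they converge to that of $\mathsf K_{\varphi^*}$. For small $r$ we obtain an absolutely continuous stationary pair law $\QQ^0$ with $\mathcal W_1(\QQ^0,\PP)\le1/K$. Its marginal gives no mass to $O$, and $\varphi^*$ is optimal for it.

Choose $\psi\in C_c^\infty(O)$ with $b=|\ell(\psi)|>0$, so small that $\varphi^\pm=\varphi^*\pm\psi$ are generators. Let $\QQ^\pm$ be the stationary pair laws of $\mathsf K_{\varphi^\pm}$. Both $\varphi^+$ and $\varphi^-$ are optimal for $\QQ^0$. By strict concavity, $\varphi^\pm$ is the unique optimal generator for $(\QQ^0+\delta\QQ^\pm)/(1+\delta)$, for every $\delta>0$. Fix $\delta\le1/K$ with $C_0K\sqrt\delta\le b/4$, where $C_0$ is the absolute constant in Step 3.

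\emph{Step 2: the wealth must move.} Choose loops $\Lambda^0,\Lambda^+,\Lambda^-$ whose empirical measures are within $1/K$ of $\QQ^0,\QQ^+,\QQ^-$. After any fixed initial loop, repeat $\Lambda^0$ until a large time $T$. Then consider two continuations, which repeat $\Lambda^+$ or $\Lambda^-$ as often as fits in $\delta T$ steps.

By Lemma \ref{lem:GC} and compactness, the growth rate under the corresponding mixture is smaller than its maximum by a fixed amount on $\{|\ell-\ell(\varphi^\pm)|\ge b/4\}$. By the same lemma, we may choose the three loops, independently of the initial loop, so accurately that for large $T$ the realized growth rates differ from those under the mixture by less than a quarter of this amount. Since $\nu_0$ is universal, the mass of this set at the end of the continuation tends to zero as $T\to\infty$.

\emph{Step 3: narrow wealth distributions move slowly.} Suppose all times in both continuations are $K$-good. Since $\nu_{t+1}\le4\nu_t$, the intervals $I_t$ and $I_{t+1}$ intersect. Also $I_t$ and $I_{t'}$ intersect whenever $\|\nu_t-\nu_{t'}\|_{\mathrm{TV}}\le1/4$.

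Consider one continuation, consisting of $N$ loops of length $L$, so that $NL\le\delta T$. Let $X$ be the logarithmic return over one loop, as a function on $\FG$. Then $|X|\le L$. The wealth distribution after $j$ loops is $\nu^{(j)}\propto e^{jX}\nu_T$. Put $d_j=\|\nu^{(j+1)}-\nu^{(j)}\|_{\mathrm{TV}}$. The sum of the two relative entropies between these measures is $\int X\,d\nu^{(j+1)}-\int X\,d\nu^{(j)}$. So Pinsker's inequality and telescoping give
\[
\sum_jd_j^2\le2L,\qquad\sum_jd_j\le\sqrt{2\delta T}.
\]
At most $128L$ indices have $d_j>1/8$. Each of them moves the midpoint of the interval by at most $LK/\sqrt T$. The other indices can be grouped into at most $8\sqrt{2\delta T}+128L+1$ consecutive runs, each with $\sum d_j\le1/4$. Each run moves the midpoint by at most $K/\sqrt T$. So the total displacement is at most
\[
C_0K\sqrt\delta+o(1)\le b/4+o(1),\qquad C_0=8\sqrt2 .
\]
Both continuations start from $I_T$. But by Step 2 their final midpoints are at least $3b/2-o(1)$ apart. Hence, for all large $T$, one continuation contains a time that is not $K$-good.

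\emph{Step 4: concatenation.} Choose the loops for $K=1,2,\dots$ in advance. Carry out the construction successively, each time keeping a continuation that contains such a time. At stage $K$, take $T$ to exceed $K$ times the sum of the length of the preceding path and the lengths of the loops of stages $K$ and $K+1$. Throughout stage $K+1$, up to mass $O(1/K)$, the measure $\PP_t$ is then a mixture of laws within $O(1/K)$ of $\PP$. Thus $\PP_t\to\PP$.
\end{proof}

\section{Conclusion and further problems}
Wong's question has an answer in two parts. With the barrier prior, asymptotic normality needs only that the market keeps moving. A scaling limit on the $\sqrt t$ scale needs a rate of convergence as well. Under Assumption \ref{ass:rate}, on a regular set, the limit is a free field up to a harmonic correction, and the volatility of the market plays the role of conductivity.

We have not tried to optimize the smoothness $m$ or the exponent in Theorem \ref{thm:tv}. The limit theorems are centered at the mode or at Cover's portfolio, and they make no claim about frequentist coverage of $\varphi^*$. Two questions remain open.

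\begin{problem}
For $n\ge3$ and $U\ne\Delta$, is the law of $\mathbf H$ unique? If so, how does it depend on the geometry of the region where the concavity constraint is active?
\end{problem}

\begin{problem}
On which paths is the wealth distribution of the conditioned prior asymptotically Gaussian in total variation?
\end{problem}

\appendix
\section{}
We record two standard facts in the form used above.

\begin{lemma}\label{lem:BL}
Let $\gamma'$ be a centered Gaussian measure on $H^k$ with Cameron--Martin norm $|\cdot|$. Let $\nu\propto e^{-\Gamma}\gamma'$ be a probability measure, where $\Gamma:H^k\to(-\infty,\infty]$ is convex and lower semicontinuous.
\begin{enumerate}
\item[(i)] Every continuous linear functional satisfies $\Var_\nu\ell\le\sup_{|u|\le1}\ell(u)^2$.
\item[(ii)] If $N$ is a continuous seminorm with $N\le L|\cdot|$, then for $\tau>0$,
\[
\nu(N\le\tau)\,\nu(N\ge2\tau)\le(L/\tau)^2\,\nu(\tau\le N\le2\tau).
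\]
\end{enumerate}
\end{lemma}
\begin{proof}
Expand in an orthonormal basis of the Cameron--Martin space. The partial sums converge $\nu$-almost surely. By Pr\'ekopa's theorem, each finite dimensional marginal of $\nu$ has a log-concave density with respect to the standard Gaussian measure. So it satisfies the Brascamp--Lieb inequality $\Var f\le\EE|\nabla f|^2$ \cite{BL76}. Apply this to $\ell$ and to $f=\min\{1,(N/\tau-1)_+\}$, and let the dimension tend to infinity. For (ii), use that $\{\tau\le N\le2\tau\}$ is closed and that $\Var_\nu f\ge\nu(f=0)\,\nu(f=1)$.
\end{proof}

\begin{lemma}\label{lem:ball}
If $0<\theta\le1$ and $m\ge10k/\theta$, then $\gamma(\|u\|_k\le t^{-4})\ge\exp(-Ct^\theta)$ for $t\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:eig}, there is $N\le Ct^{\theta/2}$ with $\sum_{j>N}\|\omega_j\|_k^2\le t^{-8}/4$. The tail of $\sum g_j\omega_j$ then has squared norm at most $t^{-8}/2$ with probability at least $1/2$. The first $N$ terms satisfy the same bound if $|g_j|\le ct^{-4}$ for all $j\le N$. This independent event has probability at least $(c't^{-4})^N$.
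\end{proof}

\end{document}
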